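# On the Optimality of Weight Normalization for Overparameterized Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight normalization (WN) restores linear convergence in overparameterized matrix sensing, but its guarantee includes a long saddle phase and a high power of the condition number $\kappa$. We determine how much of this cost a better analysis or a different parameterization could remove. We consider descent methods on arbitrary smooth parameterizations of symmetric $m\times m$ matrices of rank at most $r<m$. If such a method converges at a uniform linear rate near a rank-deficient target, it needs $\Omega(\kappa^2)$ iterations to halve the error on nearby ill-conditioned targets. If it is also analytic and recovers targets of rank $r$, then for large $\kappa$ and accurate measurements it has a saddle phase of $\Omega(\kappa^2m/r)$ iterations. We prove that WN with a constant stepsize attains the first bound, and attains the second on the population loss up to a logarithmic term.

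## 1 Introduction

The parameterization of a low-rank matrix can decide how fast gradient methods recover it. In matrix sensing, a positive semidefinite (PSD) matrix $A\in\mathbb S^m$ of unknown rank $r_A$ is fitted by a model of rank $r>r_A$. With the factorization $YY^\top$, gradient descent (GD) converges only sublinearly (Xiong et al., 2024).

Wei et al. (2025) remove this slowdown through weight normalization (WN). They write the estimate as $X\Theta X^\top$, with an orthonormal direction $X$ and a symmetric magnitude $\Theta$, and apply Riemannian gradient descent (RGD). After a saddle phase, RGD converges linearly. Their bounds for both phases scale as $\kappa^4$, grow polynomially with $m$, and improve with $r$.

It is not known which of these dependences are real, or whether another parameterization avoids them. This work proves lower bounds that range over parameterizations and metrics, together with matching upper bounds for WN. Our contributions are as follows.

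❖ **A linear rate costs $\kappa^2$.** We prove a tradeoff between the time to remove a spurious component and the time to correct a weak true one. It implies that a linearly convergent method needs $\Omega(\kappa^2)$ iterations per halving of the error, for every $r<m$. A parameterization with only PSD values cannot have a uniform linear rate at all.

❖ **A linear rate forces a saddle phase.** Near a rank-deficient target, linear convergence and recovery up to rank $r$ force a parameterization to share the geometry of WN. This gives a plateau of $\Omega(\kappa^2m/(r-r_A+1))$ iterations.

❖ **WN attains these limits.** An exact recursion for the principal angles lets us analyze RGD with a constant stepsize; see Table 1. Overparameterization shortens the saddle phase in proportion to $1/r$ and leaves the order of the linear rate unchanged.

**Table 1.** Upper bounds (UB) and lower bounds (LB). Here $\omega_*=mr/(r-r_A)^2$, which has order $m/r$ when $r\ge2r_A$.

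| Method | Type | Saddle phase | Iterations per halving |
|---|---|---|---|
| RGD (Wei et al., 2025) | UB | $O(\kappa^4\omega_*^4r_A^2)$ | $O(\kappa^4\omega_*^2r_A)$ |
| Surrogate-gradient variant, population loss (Wei et al., 2026) | UB | $O(\kappa^2\omega_*^2r_A^2)$ | $O(\kappa^2\omega_*r_A)$ |
| RGD (**Theorem 3.3**) | UB | $O(\kappa^2(\omega_*+\log r_A))$ | $O(\kappa^2)$ |
| Regular methods with a linear rate (**Theorems 3.1, 3.2**) | LB | $\Omega(\kappa^2m/(r-r_A+1))$ | $\Omega(\kappa^2)$ |

### 1.1 Related work

**Overparameterized matrix sensing.** The lower bound of Xiong et al. (2024) concerns GD on one factorization. Wei et al. (2026) update the direction with the gradient of a surrogate loss. They also give a recursive scheme whose cost is linear in $\kappa$ for separated spectra. Zhang et al. (2021) use a preconditioner that adapts to the residual. These schemes fall outside the class studied here, and our results show that some such departure is needed to improve on WN.

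**Geometry of parameterizations.** Levin et al. (2025) study how smooth parameterizations affect critical points. Rebjock and Boumal (2024b) obtain fast local rates at rank-deficient solutions through a particular desingularization, and Josz and Ouyang (2026) compute Łojasiewicz exponents for standard factorizations. We ask the converse question: what does a fast local rate imply about an arbitrary parameterization?

**Borrowed tools.** Our descent conditions follow Attouch et al. (2013). That an error bound makes the solution set a manifold is due to Rebjock and Boumal (2024a). The Schur-complement argument for linear spaces of bounded rank goes back to Flanders (1962). We prove the versions we need.

**Notational conventions.** $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\mathrm{St}(m,r)$ is the Stiefel manifold, and $\mathrm{sym}(B)=(B+B^\top)/2$. On a Riemannian manifold, $d$ is the distance, $|\cdot|$ is the norm of a tangent vector, and $\nabla^j$ is the $j$-th covariant derivative.

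## 2 Problem formulation

Fix $r<m$. A *target* is a PSD matrix $A$ of rank at most $r$ with $\|A\|=1$. Its smallest nonzero eigenvalue is $1/\kappa$.

The sensing map $\mathcal M$ is $(3r,\delta)$-RIP with $\delta\le1/10$. That is, $\big|\|\mathcal M(B)\|^2-\|B\|_F^2\big|\le\delta\|B\|_F^2$ for symmetric $B$ of rank at most $3r$. By polarization,

$$|\langle\mathcal M(B),\mathcal M(B')\rangle-\langle B,B'\rangle|\le\delta\|B\|_F\|B'\|_F\tag{1}$$

whenever all linear combinations of $B$ and $B'$ have rank at most $3r$. The case $\delta=0$ is the population loss. The $(r+r_A+1,\delta)$-RIP assumed by Wei et al. implies $(3r,6\delta)$-RIP, by splitting $B$ into six orthogonal pieces of rank at most $\lceil r/2\rceil$.

### 2.1 Descent on a smooth parameterization

Let $\mathcal N$ be a complete connected Riemannian manifold of any finite dimension, and let $\phi:\mathcal N\to\mathbb S^m$ be smooth. The loss and the error are

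$$f_A(w)=\tfrac14\|\mathcal M(\phi(w)-A)\|^2,\qquad e_A(w)=\|\phi(w)-A\|_F .$$

A method generates orbits $w_{t+1}=\mathcal T_A(w_t)$. It *recovers* $A$ from $w_0$ if $e_A(w_t)\to0$.

**Definition 2.1.** For $L\ge1$, a method is *$L$-regular* if the following hold.

- **(R1)** Every $\phi(w)$ has rank at most $r$, and every target is a value of $\phi$.
- **(R2)** Wherever $\|\phi(w)\|\le3$, the maps $\nabla^j\phi(w)$, $j=1,2,3$, have operator norm at most $L$, with outputs measured in $\|\cdot\|_F$.
- **(R3)** $\mathcal T_A(w)$ is continuous in $(A,w)$. If $f_A(w)\le1/8$, then $w^+=\mathcal T_A(w)$ satisfies
$$L\big(f_A(w)-f_A(w^+)\big)\ge\max\{d(w,w^+)^2,\ |\nabla f_A(w)|^2\}.$$

Condition (R3) is the usual descent property of gradient steps with a small constant stepsize. Since the metric is arbitrary, fixed smooth preconditioners are allowed.

RIP gives $e_A^2/5\le f_A\le e_A^2/3$. Suppose $e_A(w_0)\le1/2$. Then (R3) applies along the whole orbit. Monotonicity of the loss, RIP and Cauchy–Schwarz give

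$$e_A(w_t)\le1.11\,e_A(w_0),\qquad \sum_{j<t}d(w_j,w_{j+1})\le e_A(w_0)\sqrt{Lt}.\tag{2}$$

Also, (R2) applies throughout the ball of radius $1/L$ around any point with $\|\phi(w)\|\le2$.

**Definition 2.2.** For $0<\epsilon\le1/2$, the *halving time* $\tau(A,\epsilon)$ is the least $t\ge1$ such that every orbit starting with error at most $\epsilon$ reaches error at most $\epsilon/2$ within $t$ steps. A method is *$\tau$-linear at $A$* if there is $\epsilon_0\in(0,1/2]$ such that $\tau(A,\epsilon)\le\tau$ for all $\epsilon\le\epsilon_0$.

### 2.2 WN as an instance

WN takes $\mathcal N=\mathrm{St}(m,r)\times\mathbb S^r$ with the Frobenius metric, and $\phi(X,\Theta)=X\Theta X^\top$. Let $\tilde G=[\mathcal M^*\mathcal M(X\Theta X^\top-A)]X\Theta$, and let $G=\tilde G-X\,\mathrm{sym}(X^\top\tilde G)$ be its tangent projection. The RGD update of Wei et al. (2025) is

$$X^+=(X-\eta G)(I+\eta^2G^\top G)^{-1/2},\qquad\Theta^+=\Theta-\mu\nabla_\Theta f_A(X^+,\Theta).\tag{3}$$

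We always take $\eta=1/20$ and $\mu=2$.

## 3 On the limits of reparameterization

The hard instances have one weak component. Fix $2\le r_A\le r$ and $U_0\in\mathrm{St}(m,r_A-1)$. For a unit vector $v\perp U_0$, set

$$A_0=U_0U_0^\top,\qquad A_v=A_0+\kappa^{-1}vv^\top,\qquad s=r-r_A+1 .$$

Thus $A_0$ is perfectly conditioned, while $A_v$ has rank $r_A$ and condition number $\kappa$.

### 3.1 Main results

**Theorem 3.1 (Linear phase).** *Consider any $L$-regular method.*

*i) Let $\kappa\ge4$ and $0<\epsilon\le1/(4\kappa)$. Put $\tau_0=\max_{a\in\{2,1,1/2\}}\tau(A_0,a/\kappa)$ and $\tau_1=\sup_v\tau(A_v,\epsilon)$. Then*
$$\tau_0\cdot\max\{\tau_0,\tau_1\}\ \ge\ \frac{\kappa^2}{2500L^4}.$$

*ii) If every $\phi(w)$ is PSD, then $\tau(A_0,\epsilon)\ge1/(9L^3\epsilon)$ for all $\epsilon\le1/2$.*

By i), no regular method has all these halving times of order $o(\kappa)$. A method with $\tau_0=O(1)$ has $\tau_1=\Omega(\kappa^2)$ at every accuracy $\epsilon$.

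Part ii) covers $YY^\top$ and also the normalized form $X\tilde\Theta^2X^\top$. Allowing indefinite $\Theta$, which Wei et al. motivate by computational cost, is therefore necessary for a uniform linear rate.

**Theorem 3.2 (Saddle phase).** *Consider an $L$-regular method with real-analytic $\mathcal N$ and $\phi$ that is $\tau$-linear at $A_0$. Fix $V\in\mathrm{St}(m,s)$ with $V\perp U_0$. Suppose that from $w_0$ the method recovers $A_0$, and recovers the rank-$r$ target $A_0+VV^\top/j$ for infinitely many positive integers $j$.*

*Let $c=160^{-2}L^{-7}\tau^{-2}$ and $q=\max\{\delta,20s/m\}$. Assume $r_A\le m/2$ and $q\le c$. Then for all sufficiently large $\kappa$, with probability at least $0.9$ over a uniform unit vector $v\perp U_0$, the orbit from $w_0$ for the target $A_v$ satisfies*
$$\|\phi(w_t)-A_v\|_F\ge\frac1{2\kappa}\qquad\text{for all }t\le\frac{c\,\kappa^2}{q}.$$

The recovery hypothesis says that the method can use its whole rank budget. It involves only countably many targets, so it holds almost surely for a random initialization that recovers each fixed target almost surely. For the population loss, the plateau lasts $\Omega(\kappa^2m/s)$ iterations. The threshold on $\kappa$ may depend on the method, $\mathcal M$ and $w_0$.

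**Theorem 3.3 (WN attains the bounds).** *There are universal constants $L,C$ with the following properties. Let $A=U\Sigma U^\top$ be the compact SVD of a target of rank $r_A$, where $1\le r_A\le r$.*

*i) RGD (3) is $L$-regular, and $\tau(A,\epsilon)\le C\kappa^2$ for all $\epsilon\le1/(4\kappa)$.*

*ii) Let $\Theta_0=\alpha I$ with $|\alpha|\le2$, and let $\omega=\sigma_{r_A}^{-2}(U^\top X_0)<\infty$. If $\delta\le(1024\,\kappa^2\omega^{3/2}\sqrt r)^{-1}$, then for every $\varepsilon\in(0,1]$,*
$$\|X_t\Theta_tX_t^\top-A\|_F\le\frac\varepsilon\kappa\qquad\text{for all }t\ge C\kappa^2\Big(\omega+\log\frac{r_A}\varepsilon\Big).$$

For uniform $X_0$ and $r>r_A$, Wei et al. (2025, Lemma D.1) show that $\omega\le c_1\omega_*$ with probability at least $1-e^{-m/2}-C_3^{\,r-r_A+1}-e^{-C_2r}$. Here $c_1,C_2>0$ and $C_3\in(0,1)$ are universal. This gives the third row of Table 1. Our RIP requirement is weaker in order than theirs, which reads $\delta=O(1/(\kappa^2\omega_*^3rr_A))$.

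**What overparameterization buys.** Theorems 3.1 and 3.3 show that the worst-case halving time of RGD is $\Theta(\kappa^2)$ for every $r<m$ and every admissible $\mathcal M$. The dependence on $r$ in the earlier linear rate enters through the stepsize used there. In the saddle phase the gain is real, and no method covered by Theorem 3.2 gains more than a factor of order $s$ over $\kappa^2m$.

### 3.2 A geometric proof sketch

A descent method with loss $\Delta$ left to spend needs about $\rho^2/\Delta$ steps to travel a distance $\rho$. A linear rate at $A_0$ means that every point with error $1/\kappa$ lies within $O(1/\kappa)$ of an exact solution for $A_0$. Its residual is therefore close to the image of $D\phi$. That image is a proper subspace, and it turns at bounded speed. To fit a weak component orthogonal to it, the parameters must travel a constant distance on a loss budget of $\kappa^{-2}$. This takes $\Omega(\kappa^2)$ steps.

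## 4 Why the saddle phase is unavoidable

The factor $m/s$ needs a finer description of the image of $D\phi$. Under the hypotheses of Theorem 3.2, the set $F=\phi^{-1}(A_0)$ is a manifold, and the orbit from $w_0$ for the target $A_0$ converges to some $w_*\in F$ (Lemma A.2). Let $P_\perp=I-U_0U_0^\top$ and $\psi=P_\perp\phi P_\perp$.

**Lemma 4.1 (Rigidity).** *There is an orthogonal projector $P_*$ of rank $s$, with $P_*U_0=0$, such that $Q_*=I-P_*$ satisfies*
$$D\psi(w_*)[\nu]\,Q_*=0,\qquad Q_*\nabla^2\psi(w_*)[\xi,\nu]\,Q_*=0$$
*for all $\nu\in T_{w_*}\mathcal N$ and $\xi\in T_{w_*}F$.*

For WN, $P_*$ projects onto the unused directions in the span of $X$. The lemma says that every competing parameterization has such a subspace, however many parameters it uses.

A random $v$ has $\|P_*v\|^2\approx s/m$. Within distance $\sqrt{s/m}$ of $w_*$, the loss can then fall by only $O(\kappa^{-2}s^2/m^2)$. Crossing this region takes $\Omega(\kappa^2m/s)$ steps. The next result shows that this is sharp, up to an additive $\kappa^2\log r_A$, even for mild overparameterization.

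**Corollary 4.2.** *Let $\delta=0$ and $\Theta_0=I$, and draw $X_0$ uniformly. Almost surely, RGD meets the regularity, linearity and recovery hypotheses of Theorem 3.2, with universal $L$ and $\tau$. For all sufficiently large $\kappa$, with probability at least $0.9$ over $v$, it reaches error $1/(4\kappa)$ on $A_v$ within $O(\kappa^2(m/s+\log r_A))$ iterations.*

## 5 Conclusion

The two phases of WN are linked: for regular methods, a linear rate at rank-deficient targets forces the factor $\kappa^2$, and with recovery up to rank $r$ it also forces the saddle phase. WN meets both limits.

Theorem 3.2 is asymptotic in $\kappa$, and its sharpness is shown for the population loss. When $r-r_A\ll r$, a gap between $m/s$ and $\omega_*$ remains for general spectra. The lower bounds do not cover momentum, unbounded stepsizes, or residual-dependent metrics. The factor $m/s$ is not claimed for models whose output rank exceeds the largest rank they recover.

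## A Supporting lemmas

Throughout the appendices, $\lambda=1/\kappa$.

### A.1 Lemmas for the lower bounds

**Lemma A.1.** *For every $w\in\mathcal N$ there is a unit vector $z$ such that $\phi(w)z=0$ and the function $z^\top\phi(\cdot)z$ has zero gradient at $w$.*

The next two lemmas assume the hypotheses of Theorem 3.2. Write $e=e_{A_0}$ and $\Gamma=2\sqrt{L\tau}\ge2$.

**Lemma A.2.** *On $\{e\le\epsilon_0\}$, the orbit from $w$ for the target $A_0$ converges to a point $\pi(w)\in F$. The map $\pi$ is continuous, and $d(w,\pi(w))\le\Gamma e(w)$. The set $F$ is an analytic submanifold with $T_wF=\ker D\phi(w)$. For $w\in F$ and $\xi\perp T_wF$, we have $\|D\phi(w)[\xi]\|_F\ge|\xi|/\Gamma$.*

**Lemma A.3.** *Put $\rho=\sqrt q/L$ and $g=5\Gamma^2Lq$. There is $\epsilon_1>0$ such that the following holds for all $\lambda\le\epsilon_1$ and all unit $v\perp U_0$ with $\|P_*v\|^2\le q$. On*
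$$\mathcal R=\{w:\ d(w,w_*)\le\rho/2,\ e(w)\le\epsilon_1\},$$
*the excess loss $\mathcal E(w)=f_{A_v}(w)-f_{A_v}(w_*)$ satisfies*
$$e_{A_v}^2\ge(1-g^2)\lambda^2,\qquad\mathcal E\ge-g^2\lambda^2,\qquad|\nabla f_{A_v}|^2\ge\frac{\mathcal E}{4\Gamma^2}.$$

### A.2 Lemmas for WN

For WN with target $A=U\Sigma U^\top$, write
$$P=XX^\top,\quad R=X\Theta X^\top-A,\quad e=\|R\|_F,\quad\Xi=(\mathcal M^*\mathcal M-\mathcal I)(R),\quad W=(I-P)UU^\top .$$
Let $\theta$ be the largest principal angle between the spans of $U$ and $X$. Then $\|W\|=\sin\theta$ and $\cos\theta=\sigma_{r_A}(U^\top X)$.

**Lemma A.4.** *Let $\|\Theta\|\le2$, $\Delta=X^+-X$ and $R'=X^+\Theta X^{+\top}-A$. Then*
$$\|\Xi X\|_F\le\delta e,\qquad\|G\|_F\le\|\tilde G\|_F\le2.2e,$$
$$\|\Delta\|_F\le d(X,X^+)\le\eta\|G\|_F,\qquad\|\Delta+\eta G\|_F\le\tfrac12\eta^2\|G\|_F^2,$$
$$\|R'-R\|_F\le4\eta\|G\|_F,\qquad\|\Theta^+-X^{+\top}AX^+\|_F\le\delta\|R'\|_F .$$

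**Lemma A.5.** *We have $\|W\|_F\le\min\{\kappa e,\sqrt{r_A}\sin\theta\}$. If $\sin\theta\le0.3$ and $e>0$, then*
$$|\nabla f_A|\ge\frac{e^2}{5(\|W\|_F+e)}\ge\frac e{10\kappa}.$$

**Lemma A.6.** *Let $\theta<\pi/2$ and $G^0=-(I-P)APAX$. The largest principal angle $\theta^0$ between the spans of $U$ and $X-\eta G^0$ satisfies*
$$\tan\theta^0\le\Big(1-\frac{\eta\cos^2\theta}{2\kappa^2}\Big)\tan\theta .$$

## B Proofs

### B.1 Proof of Lemma A.1

Suppose first that $\phi$ has constant rank near $w$. Since $r<m$, there is a smooth local field of unit vectors $z$ with $\phi z=0$. Differentiating and multiplying by $z^\top$ on the left gives $z^\top D\phi[\xi]z=0$ for all $\xi$.

Such points $w$ are dense, because the rank is locally constant at any point where it is maximal within an open set. The general case follows by passing to a convergent subsequence of unit vectors. ∎

### B.2 Proof of Theorem 3.1

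**Part i).** Assume $\bar\tau=\max\{\tau_0,\tau_1\}$ is finite. Choose $v_0$ and $w^0$ with $\phi(w^0)=A_{v_0}$. Take $z$ from Lemma A.1 at $w^0$, and set $h=z^\top\phi z$. Since $A_{v_0}z=0$, the vector $z$ is orthogonal to $U_0$ and $v_0$.

Rotate $v_0$ to $z$ in $k=\lceil\sqrt2\pi\lambda/\epsilon\rceil$ equal steps $v_1,\dots,v_k=z$. Consecutive targets differ by at most $\sqrt2\lambda\pi/(2k)\le\epsilon/2$ in Frobenius norm. Starting from $w^0$, run the method on each $A_{v_i}$ in turn until the error is at most $\epsilon/2$. Each run starts with error at most $\epsilon$. By (2), the final point $w^1$ satisfies
$$b:=d(w^0,w^1)\le k\epsilon\sqrt{L\tau_1}\le5\lambda\sqrt{L\tau_1},\qquad h(w^1)\ge\tfrac78\lambda .$$

Now run the method on $A_0$ from $w^1$, where the error is at most $2\lambda$. Three halvings give $w^2$ with
$$a:=d(w^1,w^2)\le3.5\lambda\sqrt{L\tau_0},\qquad h(w^2)\le\tfrac14\lambda .$$

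If $a+b>1/L$, then $\bar\tau>\kappa^2/(8.5^2L^3)$, which suffices. Otherwise, $\nabla h(w^0)=0$ and (R2) give $|\nabla h|\le L(a+b)$ along a minimizing geodesic from $w^1$ to $w^2$. Hence
$$\tfrac58\lambda\le La(a+b)\le30L^2\lambda^2\sqrt{\tau_0\bar\tau},$$
and the claim follows.

**Part ii).** Start at $w$ with $\phi(w)=A_0+\epsilon vv^\top$ and run the method on $A_0$. If $\tau'=\tau(A_0,\epsilon)$ is finite, we reach $w'$ with error at most $\epsilon/2$ and $a=d(w,w')\le\epsilon\sqrt{L\tau'}$. If $3a>1/L$, the claim follows.

Otherwise let $\gamma$ be a minimizing geodesic with $\gamma(0)=w$ and $\gamma(1)=w'$, extended to $[0,3]$. The function $p(t)=v^\top\phi(\gamma(t))v$ has $p(0)=\epsilon$, $p(1)\le\epsilon/2$, $p(3)\ge0$ and $p''\le La^2$. Its second divided difference gives
$$\frac\epsilon{12}\le\frac{p(0)}3-\frac{p(1)}2+\frac{p(3)}6\le\frac{La^2}2 .$$
Thus $\tau'\ge1/(6L^2\epsilon)$. ∎

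### B.3 Proof of Lemma A.2

Apply (2) to successive halvings from the levels $2^{-i}e(w)$. The orbit has total length at most $2\sqrt{L\tau}\,e(w)$, so it converges to some $\pi(w)\in F$ within this distance. After $i\tau$ steps the error is at most $1.11\cdot2^{-i}\epsilon_0$. The convergence is therefore uniform, and $\pi$ is continuous.

Fix $w\in F$, and let $\Pi$ be the orthogonal projection onto the image of $D\phi(w)$. Near $w$, the set $F'=\{x:\Pi(\phi(x)-A_0)=0\}$ is an analytic submanifold. It contains $F$, and its tangent space at $w$ is $\ker D\phi(w)$. As $x\to w$ in $F'$, we have in a chart
$$\phi(x)-A_0=D\phi(w)[x-\pi(x)]+o(|x-\pi(x)|).$$
Applying $I-\Pi$ gives $e(x)=o(e(x))$. Hence $F'=F$ near $w$.

For $\xi\perp T_wF$, the point $\exp_w(t\xi)$ is at distance $t|\xi|+o(t)$ from $F$. This distance is at most $\Gamma e(\exp_w(t\xi))$. Dividing by $t$ and letting $t\downarrow0$ proves the last claim. ∎

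### B.4 Proof of Lemma 4.1

Let $F_*$ be the connected component of $F$ containing $w_*$. For $w\in F_*$, let $\mathcal L_w$ be the image of $D\psi(w)$. Let $\mathcal S_w\subset U_0^\perp$ be the sum of the column spaces of the matrices in $\mathcal L_w$.

**Step 1: every matrix in $\mathcal L_w$ has rank at most $s$.** For small $t$, the $U_0$-block of $\phi(\exp_w(t\nu))$ is invertible. Its Schur complement has rank at most $r-(r_A-1)=s$ and equals $tD\psi(w)[\nu]+O(t^2)$. Divide by $t$ and let $t\to0$.

**Step 2: some $\mathcal L_w$ contains a matrix with $s$ positive eigenvalues.** Let $\bar w_t$ and $w_t$ be the orbits from $w_0$ for $A_0$ and for $B_j=A_0+VV^\top/j$. Fix a small $\epsilon>0$ and a time $t_1$ with $e(\bar w_{t_1})<\epsilon$.

As $j\to\infty$, continuity gives $w_{t_1}\to\bar w_{t_1}$, so eventually $e_{B_j}(w_{t_1})<\epsilon$. All later errors are then at most $1.11\epsilon$, and all later steps have length at most $\epsilon\sqrt L$. For small $\epsilon$ and large $j$, the broken geodesic through $\bar w_{t_1},w_{t_1},w_{t_1+1},\dots$ therefore stays in $\{e\le\epsilon_0\}$. Its image under $\pi$ is connected and contains $w_*$, so it lies in $F_*$.

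Choose a large $j$ for which $B_j$ is recovered, and $t\ge t_1$ with $e_{B_j}(w_t)\le1/(4j)$. Write $w_t=\exp_w\nu$, where $w=\pi(w_t)\in F_*$ and $|\nu|\le\Gamma(\sqrt s+1)/j$. For large $j$, Taylor's formula gives
$$\|D\phi(w)[\nu]-VV^\top/j\|_F\le\frac1{4j}+\frac L2|\nu|^2<\frac1j .$$
Hence $V^\top D\psi(w)[\nu]V\succ0$. Such a $\nu$ also exists at all nearby points of $F_*$.

**Step 3: at these points, $\dim\mathcal S_w=s$.** By Steps 1 and 2, $\mathcal L_w$ contains a matrix $B_0$ that equals $\mathrm{diag}(H,0)$ in some orthonormal basis, with $H\succ0$ of size $s$. Let $B\in\mathcal L_w$. Since $B_0+tB$ has rank at most $s$, its Schur complement vanishes for small $t$:
$$tB_{22}-t^2B_{12}^\top(H+tB_{11})^{-1}B_{12}=0 .$$
Thus $B_{22}=0$ and $B_{12}^\top H^{-1}B_{12}=0$. Definiteness of $H$ gives $B_{12}=0$. So $\mathcal S_w$ is the column space of $B_0$.

**Step 4: propagation to $w_*$.** In an analytic chart of $\mathcal N$, the condition $\dim\mathcal S_w\le i$ says that the minors of order $i+1$ of $[\partial_1\psi,\partial_2\psi,\dots]$ vanish. Since $F_*$ is a connected analytic manifold, this holds either on all of $F_*$ or on a closed nowhere dense subset. Taking $i=s$ and $i=s-1$ shows that $\dim\mathcal S_w=s$ on an open dense subset of $F_*$.

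On that subset, the projector $Q(w)$ onto $\mathcal S_w^\perp$ is smooth and $D\psi(w)[\nu]Q(w)=0$. Differentiate along a curve in $F_*$ with velocity $\xi$, with $\nu$ parallel in $\mathcal N$. Multiplying by $Q(w)$ on the left gives $Q\nabla^2\psi[\xi,\nu]Q=0$.

Finally, approach $w_*$ through this subset, along a sequence on which $Q(w)$ converges. Both identities pass to the limit $Q_*$. ∎

### B.5 Proof of Lemma A.3

Let $h=v^\top\phi v=v^\top\psi v$, which vanishes on $F$. Lemma 4.1 gives
$$|\nabla h(w_*)|\le Lq,\qquad|\nabla^2h(w_*)[\xi,\cdot]|\le2L\sqrt q\,|\xi|\quad(\xi\in T_{w_*}F).$$
For the second bound, use that $Q_*BQ_*=0$ implies $B=P_*B+Q_*BP_*$.

Let $w'=\exp_{w_*}\xi\in F$ with $|\xi|\le\rho$. Since $\phi(w')=\phi(w_*)$, we have $\|D\phi(w_*)[\xi]\|_F\le L\rho^2/2$. By Lemma A.2, the component of $\xi$ normal to $F$ has norm at most $\Gamma L\rho^2/2$. Expanding $\nabla h$ along the geodesic gives
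$$|\nabla h(w')|\le Lq+2L\sqrt q\,\rho+\tfrac12\Gamma L^2\rho^2+\tfrac12L\rho^2\le3\Gamma Lq .$$

Take $\epsilon_1\le\min\{\epsilon_0,q,\rho/(2\Gamma)\}$. Let $w\in\mathcal R$, $R=\phi(w)-A_0$ and $e=\|R\|_F$. The last bound applies to $w'=\pi(w)$, so
$$|h(w)|\le3\Gamma^2Lqe+\tfrac12L\Gamma^2e^2\le4\Gamma^2Lqe .$$
By (1) and $\delta\le q$, the quantity $\tilde h=\langle\mathcal M(R),\mathcal M(vv^\top)\rangle$ satisfies $|\tilde h|\le ge$. The first two claims follow by minimizing over $e$ in
$$e_{A_v}^2=e^2-2\lambda h+\lambda^2\ge e^2-2\lambda ge+\lambda^2,\qquad\mathcal E=f_{A_0}-\tfrac\lambda2\tilde h\ge\tfrac15e^2-\tfrac\lambda2ge .$$

For the third claim, assume $\mathcal E>0$, so that $e>0$. Let $\nu$ be the final velocity of a minimizing geodesic $[0,1]\to\mathcal N$ from $\pi(w)$ to $w$. Then $|\nu|\le\Gamma e$ and $\|D\phi(w)[\nu]-R\|_F\le L\Gamma^2e^2/2$. Therefore
$$\langle\nabla f_{A_v},\nu\rangle=\tfrac12\langle\mathcal M(R-\lambda vv^\top),\mathcal M(D\phi(w)[\nu])\rangle=\mathcal E+f_{A_0}+O((e+\lambda)e^2),$$
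with a constant depending only on $\mathcal M$, $L$ and $\Gamma$. After decreasing $\epsilon_1$, the right side is at least $\mathcal E+e^2/16\ge\frac12e\sqrt{\mathcal E}$. Since $|\nu|\le\Gamma e$, the claim follows. ∎

### B.6 Proof of Theorem 3.2

We have $\mathbb E\|P_*v\|^2=s/(m-r_A+1)\le2s/m$. By Markov's inequality, $\|P_*v\|^2\le q$ with probability at least $0.9$. Fix such a $v$. Since $g=20L^2\tau q\le1/2$, Lemma A.3 gives $e_{A_v}\ge\lambda/2$ on $\mathcal R$.

**Entering $\mathcal R$.** Fix $\epsilon>0$ with $3\epsilon\le\epsilon_1$ and $10\Gamma^2L^{3/2}\epsilon\le\rho/8$. Let $t_1$ be the first time at which the orbit for $A_0$ has error below $\epsilon$. At that time it is within $\Gamma\epsilon$ of $w_*$.

The first $t_1$ iterates depend continuously on the target. So for all sufficiently small $\lambda\le\epsilon$, uniformly in $v$, the orbit for $A_v$ satisfies
$$e_{A_v}(w_t)\ge\lambda/2\quad(t<t_1),\qquad e_{A_v}(w_{t_1})<\epsilon,\qquad d(w_{t_1},w_*)\le2\Gamma\epsilon .$$
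From then on, $e_{A_0}(w_t)\le3\epsilon$, and every step has length at most $\epsilon\sqrt L\le\rho/4$.

**Staying in $\mathcal R$.** Let $t_2>t_1$ be the first later time with $d(w_t,w_*)>\rho/4$. If there is none, the orbit stays in $\mathcal R$ and we are done. Otherwise $w_t\in\mathcal R$ for $t_1\le t\le t_2$.

Let $\mathcal E_t^+$ and $\mathcal E_t^-$ be the positive and negative parts of the nonincreasing sequence $\mathcal E(w_t)$. By (R3) and Lemma A.3,
$$\mathcal E_t^+\le\epsilon^2\Big(1-\frac1{4\Gamma^2L}\Big)^{t-t_1},\qquad\mathcal E_t^-\le g^2\lambda^2,$$
$$d(w_t,w_{t+1})\le\sqrt{L\mathcal E_t^+}+\sqrt{L(\mathcal E_{t+1}^--\mathcal E_t^-)} .$$
Sum over $t_1\le t<t_2$, using a geometric series for the first terms and Cauchy–Schwarz for the second:
$$\frac\rho4\le2\Gamma\epsilon+8\Gamma^2L^{3/2}\epsilon+g\lambda\sqrt{Lt_2}\le\frac\rho8+g\lambda\sqrt{Lt_2}.$$
Thus $t_2\ge\rho^2\kappa^2/(64Lg^2)=c\kappa^2/q$. ∎

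### B.7 Proof of Lemma A.4

For $B\in\mathbb R^{m\times r}$ we have $\langle\Xi X,B\rangle=\langle\Xi,\mathrm{sym}(BX^\top)\rangle$. The columns of $R$ and $\mathrm{sym}(BX^\top)$ lie in the span of $[X,U,B]$, so (1) gives $\|\Xi X\|_F\le\delta e$. The bound on $\tilde G=(R+\Xi)X\Theta$ follows.

All singular values of $X-tG$ are at least one. Its polar factor is therefore its projection onto the convex spectral-norm unit ball, and this projection is $1$-Lipschitz. Hence $d(X,X^+)\le\eta\|G\|_F$.

The remaining bounds follow from
$$\Delta+\eta G=X^+\big(I-(I+\eta^2G^\top G)^{1/2}\big),\qquad R'-R=X^+\Theta\Delta^\top+\Delta\Theta X^\top,$$
$$\Theta^+-X^{+\top}AX^+=-X^{+\top}[(\mathcal M^*\mathcal M-\mathcal I)(R')]X^+,$$
using (1) for the last. ∎

### B.8 Proof of Lemma A.5

Since $(I-P)A=-(I-P)R$, we have $W=-(I-P)RA^\dagger$. This gives $\|W\|_F\le\kappa e$. The other bound holds because $W$ has rank at most $r_A$.

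Consider the tangent vector $\nu=(-WX,\,X^\top RX)$, whose norm is at most $\|W\|_F+e$. With $Z=X\Theta X^\top$, we have
$$WZ=W(A+R)P=-(I-P)RP+WRP,\qquad(I-P)R(I-P)=WR(I-P).$$
Consequently
$$D\phi[\nu]=PRP-WZ-ZW^\top=R-\Lambda,\qquad\Lambda=WR+PRW^\top .$$
The two summands of $\Lambda$ are orthogonal, so $\|\Lambda\|_F\le0.3\sqrt2\,e$. Also, $\Lambda$ is symmetric of rank at most $2r$. RIP gives
$$\langle\nabla f_A,\nu\rangle\ge\tfrac12\|\mathcal M(R)\|\big(\|\mathcal M(R)\|-\|\mathcal M(\Lambda)\|\big)\ge\tfrac12\sqrt{0.9}\big(\sqrt{0.9}-0.3\sqrt{2.2}\big)e^2\ge\tfrac15e^2 .$$
Divide by $|\nu|$. ∎

### B.9 Proof of Lemma A.6

Put $S=U^\top PU$, $H=\Sigma S\Sigma$ and $Y=PUS^{-1}$. Then $Y=U+N$, where $U^\top N=0$ and $N^\top N=S^{-1}-I$. In particular, $\|N\|=\tan\theta$.

The columns of $Y$ lie in the span of $X$. Since $APAY=UH$ and $PU=YS$, the span of $X-\eta G^0$ contains the columns of
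$$\big(I+\eta(I-P)APA\big)Y=UJ+N(J-\eta H),\qquad J=I+\eta(I-S)H .$$
The matrix $JH^{-1}=H^{-1}+\eta(I-S)$ is symmetric, with eigenvalues in $[1,\,2\kappa^2/\cos^2\theta]$. Multiplying by $J^{-1}$ on the right shows that the new span contains the columns of $U+N'$, where
$$N'=N\Big(I-\eta\big(H^{-1}+\eta(I-S)\big)^{-1}\Big).$$
Thus $\tan\theta^0\le\|N'\|$, and the eigenvalue bounds give the claim. ∎

### B.10 Proof of Theorem 3.3

**Part i).** Condition (R1) is immediate. Along a Stiefel geodesic with velocity $\xi$, a parallel field obeys $\dot\nu=-X\,\mathrm{sym}(\xi^\top\nu)$. The first three covariant derivatives of $\phi$ are therefore sums of a bounded number of products of $X$, $\Theta$, the arguments and their transposes. Since $\|\Theta\|=\|\phi\|$, condition (R2) holds with a universal constant.

The update is continuous. If $f_A\le1/8$, then $e\le1$ and $\|\Theta\|\le2$. By Lemma A.4,
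$$\begin{aligned}f_A(X^+,\Theta)-f_A(X,\Theta)&=\langle\tilde G,\Delta\rangle+\tfrac12\langle\mathcal M(R),\mathcal M(\Delta\Theta\Delta^\top)\rangle+\tfrac14\|\mathcal M(R'-R)\|^2\\&\le(-\eta+6.6\eta^2)\|G\|_F^2\le-\tfrac\eta2\|G\|_F^2 .\end{aligned}$$

Let $K=\nabla_\Theta f_A(X^+,\Theta)$. The magnitude step has length $2\|K\|_F$ and lowers the loss by
$$2\|K\|_F^2-\|\mathcal M(X^+KX^{+\top})\|^2\ge0.9\|K\|_F^2 .$$
For symmetric $B$ with $\|B\|_F=1$, we have $\langle\nabla_\Theta f_A(X,\Theta),B\rangle=\frac12\langle\mathcal M(R),\mathcal M(XBX^\top)\rangle$. Replacing $X$ by $X^+$ changes $R$ by at most $4\eta\|G\|_F$ and $XBX^\top$ by at most $2\eta\|G\|_F$. Hence $\|K-\nabla_\Theta f_A(X,\Theta)\|_F\le3.3\eta\|G\|_F$. These bounds give (R3) with a universal $L$.

If an orbit starts with $e\le1/(4\kappa)$, then (2) gives $\sin\theta\le\kappa e\le0.3$ at all times. By Lemma A.5 and (R3),
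$$f_A(w_{t+1})\le\Big(1-\frac3{100L\kappa^2}\Big)f_A(w_t).\tag{4}$$
This proves the bound on the halving time.

**Part ii).** Let $E_t=\Theta_t-X_t^\top AX_t$. Define angles in $(0,\pi/2)$ by
$$\cos\vartheta_1=\tfrac12\cos\theta_0=\frac1{2\sqrt\omega},\qquad\vartheta_{t+1}=\vartheta_t-\frac\eta{4\kappa^2}\sin\vartheta_t\cos^3\vartheta_t .$$
The hypothesis reads $128\kappa^2\delta\sqrt r\le\cos^3\vartheta_1$. We prove by induction that, for $t\ge1$,
$$\theta_t\le\vartheta_t,\qquad\|E_t\|_F\le4\delta\sqrt r\sin\vartheta_t .\tag{5}$$

*First step.* At $t=0$ we have $e\le3\sqrt r$ and $G=\alpha(I-P)(\Xi-A)X$. With $S=U^\top PU$,
$$U^\top(X-\eta G)=\big(I+\eta\alpha(I-S)\Sigma\big)U^\top X-\eta\alpha U^\top(I-P)\Xi X .$$
Its $r_A$-th singular value is at least $0.9\cos\theta_0-0.3\delta\sqrt r\ge0.8\cos\theta_0$. Since $\|X-\eta G\|\le1.2$, we get $\theta_1\le\vartheta_1$. Lemma A.4 gives $\|E_1\|_F\le3\delta\sqrt r$, and $\sin\vartheta_1\ge\sqrt3/2$. So (5) holds at $t=1$.

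*Inductive step.* Assume (5) at time $t$. Then $\|\Theta_t\|\le2$ and
$$e_t\le\|E_t\|_F+\|A-P_tAP_t\|_F\le\|E_t\|_F+\sqrt{2r_A}\sin\theta_t\le2\sqrt{r_A}\sin\vartheta_t .\tag{6}$$
Dropping the index $t$, we have
$$\tilde G-G^0=XE\Theta-(I-P)AXE+\Xi X\Theta .$$
Tangent projection fixes $G^0$, so $\|G-G^0\|_F\le3\|E\|_F+2\delta e\le16\delta\sqrt r\sin\vartheta_t$.

The bound in Lemma A.6 increases with $\theta$. By concavity of $\arctan$,
$$\theta^0\le\vartheta_t-\frac\eta{2\kappa^2}\sin\vartheta_t\cos^3\vartheta_t .$$
The singular values of $X-\eta G^0$ are at least one. Every unit vector in its span is therefore within $\eta\|G-G^0\|$ of the span of $X-\eta G$. The triangle inequality for angles gives
$$\theta_{t+1}\le\theta^0+32\eta\delta\sqrt r\sin\vartheta_t\le\vartheta_{t+1}.$$
Lemma A.4 also gives $\|E_{t+1}\|_F\le1.44\,\delta e_t$. By (6) and $\sin\vartheta_{t+1}\ge\frac{79}{80}\sin\vartheta_t$, this closes the induction.

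*Saddle phase.* The function $\ell(\vartheta)=\frac12\tan^2\vartheta+\log\tan\vartheta$ has derivative $1/(\sin\vartheta\cos^3\vartheta)$. Since $\cos\vartheta_{t+1}\le\frac{81}{80}\cos\vartheta_t$, each step lowers $\ell(\vartheta_t)$ by at least $1/(100\kappa^2)$. Also $\ell(\vartheta_1)\le4\omega$. Hence $\sin\vartheta_t\le1/(4\sqrt{r_A})$ for all
$$t\ge t_1:=1+\big\lceil100\kappa^2\big(4\omega+\log(4\sqrt{r_A})\big)\big\rceil .$$

*Linear phase.* For $t\ge t_1$ we have $\|W_t\|_F\le1/4$ and $e_t\le1/2$. So (R3) and Lemma A.5 apply. They give both (4) and $f_{t+1}\le f_t-f_t^2/(4L)$, where $f_t=f_A(w_t)$. The latter implies $f_{t_1+j}\le4L/j$, so $f_t\le1/(5\kappa^2)$ after $O(\kappa^2)$ more steps. By (4), another $O(\kappa^2\log(1/\varepsilon))$ steps make $e_t\le\varepsilon/\kappa$ from then on. ∎

### B.11 Proof of Corollary 4.2

WN is analytic. Theorem 3.3 i) shows that it is regular and $C$-linear at $A_0$. For each fixed target, $\omega<\infty$ almost surely, so Theorem 3.3 ii) gives the recovery hypothesis.

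The orbit for $A_0$ converges to some $X_*$ whose span is $\mathrm{span}(U_0)\oplus\mathcal S$, with $\mathcal S\perp U_0$ of dimension $s$. For $U=[U_0,v]$, we have $\sigma_{r_A}^2(U^\top X_*)=\|P_{\mathcal S}v\|^2$. Write $v$ as a normalized Gaussian vector. A chi-square lower tail bound for the numerator and Markov's inequality for the denominator give $\|P_{\mathcal S}v\|^2\ge c's/m$ with probability at least $0.9$, for a universal $c'>0$.

By continuity, there is a fixed $t'\ge1$ such that, for all large $\kappa$, the orbit for $A_v$ satisfies $\|X_{t'}-X_*\|\le\frac12\sqrt{c's/m}$. Thus $\cos^2\theta_{t'}\ge c's/(4m)$. Moreover $E_{t'}=0$, because $\delta=0$. We can therefore start the induction (5) at time $t'$, with $\omega=4m/(c's)$. The rest of Section B.10, with $\varepsilon=1/4$, gives the claim once $\kappa^2\ge t'$. ∎
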